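\documentclass[aps,prl,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,bm}

\newcommand{\bs}{\bm{s}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{A Least-Squares Proof Of Mean Field Network Reconstruction At Weak Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The couplings of a synchronously updated kinetic Ising model can be estimated
by the naive mean-field and Thouless-Anderson-Palmer rules of Roudi and Hertz,
but the existing derivations of these rules rest on formal expansions or on a
Gaussian assumption. Here we give an elementary proof, for exact correlations
and coupling matrices of sufficiently small operator norm, with bounds uniform
in the system size and the external fields. The first rule is a linear
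regression, and the second follows from the law of total variance. The proof
covers the stationary state and, for independent initial spins, time-dependent
fields. For the weakly coupled asymmetric Sherrington-Kirkpatrick model at zero
field, it also gives the predicted reconstruction errors, together with one
further finite-size term.
\end{abstract}
\maketitle

{\bf Introduction.}---
Networks that violate detailed balance cannot in general be reconstructed by
fitting a Gibbs distribution. For the kinetic Ising model, Roudi and Hertz
\cite{RH} found that the couplings can instead be read off from the equal-time
and delayed correlations. They gave a naive mean-field (nMF) rule and a
Thouless-Anderson-Palmer (TAP) rule, and calculated the error of each at weak
coupling.

Their derivation starts from the TAP equations for the magnetizations, which
need a separate expansion \cite{KS,RH2}. It then expands in the local field, to
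fifth order for the TAP error, and keeps the dominant pairings in the resulting
many-spin averages. Related expansions are organized systematically in
\cite{AMS}. The simplest derivation we know, due to M\'ezard and Sakellariou
\cite{MS}, is meant for all coupling strengths, but it takes the local fields,
which are sums of dependent spins, to be jointly Gaussian. None of these
arguments bounds the terms it discards.

In this paper we prove the Roudi-Hertz formulas without magnetization
equations, pairings or a central limit theorem. We use two exact identities and
one lemma, proved below, on how an update contracts variances. The starting
point comes from statistics. For Gaussian inputs, least squares recovers the
weights of a nonlinear unit up to a factor \cite{Brillinger}. Erdogdu, Bayati
and Dicker \cite{EBD} extended this approximately to inputs obeying certain
conditional moment hypotheses, and used the law of total variance for a first
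guess at the factor. Here the inputs are generated by the network itself, and
the control we need on them is derived from the dynamics.

The model has $N$ spins $s_j=\pm1$. Given $\bs(t)=\bs$, the spins at time $t+1$
are independent, with means and variances
\begin{equation}
\mu_j(\bs)=\tanh\Big[h_j(t)+\sum_kJ_{jk}s_k\Big],\qquad
\sigma_j(\bs)=1-\mu_j^2(\bs).
\end{equation}
In the asymmetric Sherrington-Kirkpatrick (SK) model, the $N^2$ couplings are
independent centered Gaussians of variance $g^2/N$. Brackets $\av{\cdots}$,
variances, covariances and standard deviations (sd) refer to the dynamics at
fixed $\sf J$, while $\E$ averages over $\sf J$. All correlations are exact,
that is, we work in the limit of infinite data. Vectors carry the Euclidean
norm and matrices the operator norm. The constants in $O(\cdot)$ and $\lesssim$
do not depend on $N$, $t$, the fields or the couplings.

{\bf The learning rules and their accuracy.}---
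In the stationary state, let $m_i=\av{s_i}$, $C_{jk}=\Cov(s_j(t),s_k(t))$ and
$D_{ik}=\Cov(s_i(t+1),s_k(t))$. Write $J_i$ and $D_i$ for the $i$th rows of
$\sf J$ and $\sf D$, and put $\Phi_i(z)=(1-m_i^2)\sum_kz_k^2(1-m_k^2)$. The
rules of \cite{RH} are
\begin{equation}
J_i^{\rm nMF}=\frac{D_i{\sf C}^{-1}}{1-m_i^2},\qquad
J_i^{\rm TAP}=\frac{J_i^{\rm nMF}}{1-F_i},\qquad
F_i(1-F_i)^2=\Phi_i(J_i^{\rm nMF}),
\label{rules}
\end{equation}
where $F_i$ is the root in $[0,1/3]$. Their accuracy is governed by
\begin{equation}
\gamma=\|{\sf J}\|,\qquad
\zeta_i=\Big(\sum_kJ_{ik}^4\Big)^{1/2}\le\gamma^2 .
\end{equation}
For the SK model these are of order $g$ and $g^2/\sqrt N$, respectively.

\medskip\noindent
{\em Theorem.} There is an absolute constant $\gamma_0>0$ with the following
properties.

(i) For any $\sf J$ with $\gamma\le\gamma_0$ and any constant fields, the rules
\eqref{rules} are well defined in the stationary state, and
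\begin{subequations}\label{main}
\begin{align}
J_i^{\rm nMF}&=[1-\Phi_i(J_i)]\,J_i+O(\gamma^5+\zeta_i),\label{mainMF}\\
J_i^{\rm TAP}&=J_i+O(\gamma^5+\zeta_i).\label{mainTAP}
\end{align}
\end{subequations}

(ii) For the stationary SK model at zero field with $0<g\le\gamma_0/3$, define
the error of an estimate $\hat{\sf J}$ by
$\epsilon=\E[1_{\gamma\le\gamma_0}N^{-2}\sum_{ik}(\hat J_{ik}-J_{ik})^2]$.
Then, for every $N$,
\begin{subequations}\label{errors}
\begin{align}
\epsilon_{\rm nMF}&=\frac{g^6}{N}\,[1+O(g^2+1/N)],\label{errMF}\\
\epsilon_{\rm TAP}&=\Big(\frac{4g^{10}}{N}+\frac{8g^8}{N^2}
+\frac{20g^6}{3N^3}\Big)[1+O(g)].\label{errTAP}
\end{align}
\end{subequations}

(iii) For $\gamma\le\gamma_0$, any prescribed time-dependent fields and
independent initial spins, the conclusions of (i) hold at every $t\ge1$, with
${\sf C}(t)$, ${\sf D}(t)$, $m_i(t+1)$ and $m_k(t)$ in place of $\sf C$,
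$\sf D$, $m_i$ and $m_k$.
\medskip

Equation \eqref{mainMF} is the relation
${\sf D}={\sf A}^{\rm TAP}{\sf JC}$ of \cite{RH}, with a remainder. Some cutoff
is needed in (ii), because the TAP rule need not be defined for large
couplings. The discarded event has probability exponentially small in $N$, by
the standard bound \cite{DS}
\begin{equation}
\Pr[\gamma>(2+r)g]\le e^{-Nr^2/2}\qquad(r\ge0).
\label{tail}
\end{equation}

{\bf Derivation of the rules.}---
We begin with the stationary case. Fix $i$ and write $w=J_i$, $\zeta=\zeta_i$
and $a_j=\av{\sigma_j}$. The first identity is $D_{ik}=\Cov(\mu_i,s_k)$. It says
that $\beta=D_i{\sf C}^{-1}$ is the vector minimizing
$\Var(\mu_i-\beta\cdot\bs)$. The second is the law of total variance for
$s_i(t+1)$, with $\Var\mu_i$ split into its fitted and residual parts:
\begin{equation}
1-m_i^2=a_i+\beta{\sf C}\beta^T+\Var(\mu_i-\beta\cdot\bs).
\label{total}
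\end{equation}
We will show that $\beta$ is close to the mean slope of $\mu_i$, which is about
$a_iw$, and that the residual is small. Equation \eqref{total} then determines
$a_i$, and its middle term is the TAP correction.

Let $\bs^k$ be $\bs$ with spin $k$ flipped. For a function $f$ of the spins, set
$\partial_kf=\frac12s_k[f(\bs)-f(\bs^k)]$, and let $Pf(\bs)$ be the mean of $f$
one step after $\bs$. The addition formula for tanh gives
$\partial_k\mu_j=\sigma_jM_{jk}$, where
\begin{equation}
M_{jk}=\frac{\frac12\tanh2J_{jk}}{1-s_k\mu_j\tanh2J_{jk}}
=J_{jk}+2s_k\mu_jJ_{jk}^2-\tfrac43J_{jk}^3
+O\big(|J_{jk}|^3(\mu_j^2+\gamma^2)\big).
\label{M}
\end{equation}
A matrix with entries $O(J_{jk}^2)$ has absolute row and column sums
$O(\gamma^2)$, and hence norm $O(\gamma^2)$. In particular
$\|{\sf M}\|\le2\gamma$, where here and below $\gamma_0$ is taken small enough.

\medskip\noindent
{\em Lemma.} For every $f$,
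\begin{subequations}
\begin{align}
\Var f&\le2\av{|\partial f|^2},\label{La}\\
\sd(Pf)&\lesssim\gamma\,\sd(f),\label{Lb}\\
\sd(Pf)&\lesssim\gamma^2\av{|\partial f|^2}^{1/2}
\quad\text{if }\av{\partial f}=0.\label{Lc}
\end{align}
\end{subequations}

\noindent
{\em Proof.} Fix $\bs$ and expand $f$ in the usual orthonormal basis \cite{OD}
for the product law of the next state $\bs'$,
\[
f(\bs')=\sum_{S\subseteq\{1,\dots,N\}}f_S
\prod_{j\in S}\frac{s_j'-\mu_j}{\sqrt{\sigma_j}} .
\]
Applying $\partial_j$ gives $f_{\{j\}}=\sqrt{\sigma_j}\,P\partial_jf$ and
$\sum_{S\ni j}f_S^2=\sigma_jP[(\partial_jf)^2]$. The conditional variance
$V=\sum_{S\ne\emptyset}f_S^2$ is therefore at most $P|\partial f|^2$.

If the step starts from $\bs^k$ instead, the factors in the product remain
independent, and have means $U_{jk}=-2s_k\sqrt{\sigma_j}M_{jk}$. Thus
\[
Pf(\bs^k)-Pf(\bs)=\sum_{S\ne\emptyset}f_S\prod_{j\in S}U_{jk}.
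\]
For $|S|=n$, the matrix $(\prod_{j\in S}U_{jk})_{S,k}$ is a submatrix of the
Kronecker power ${\sf U}^{\otimes n}$, so its norm is at most $(4\gamma)^n$.
Summing over $n$ gives
$2|\partial Pf|\le\sum_{n\ge1}(4\gamma)^n(\sum_{|S|=n}f_S^2)^{1/2}$, and hence
\begin{equation}
|\partial Pf|\lesssim\gamma\sqrt V,\qquad
|\partial Pf|\lesssim\gamma|P\partial f|+\gamma^2\sqrt V .
\label{grad}
\end{equation}

Suppose \eqref{La} holds for all functions at one time. The first bound in
\eqref{grad} gives $\Var Pf\lesssim\gamma^2\av V$. At the next time, then,
$\Var f=\av V+\Var Pf\le2\av V\le2\av{|\partial f|^2}$. For independent spins
\eqref{La} holds by the bound on $V$ above (and by continuity if some spins are
fixed). So it holds at all later times, and also in the stationary limit, which
exists because all transition probabilities are positive. Since
$\av V\le\Var f$, we have also proved \eqref{Lb}. Finally, if
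$\av{\partial f}=0$, then \eqref{Lb} applied to each $\partial_jf$ gives
$\av{|P\partial f|^2}\lesssim\gamma^2\av{|\partial f|^2}$. Now \eqref{La} and
the second bound in \eqref{grad} give \eqref{Lc}. \hfill$\square$
\medskip

To treat all fields at once, put $\eta=\gamma$ at zero field and $\eta=1$
otherwise. Let ${\sf\Lambda}={\rm diag}(a_j)$. From \eqref{M},
$\partial_k\sigma_j=\sigma_j[-2\mu_jJ_{jk}+O(J_{jk}^2)]$. Then \eqref{La} gives
$\Var\sigma_j\lesssim\gamma^2\av{\sigma_j^2}$, so that
$\av{\sigma_j^2}\le2a_j^2$. We obtain in turn, for any vector $z$,
\begin{equation}
\sd(z\cdot\bmu)\lesssim\gamma|z{\sf\Lambda}|,\qquad
\av{\mu_j^2\sigma_j^2}\lesssim\eta^2a_j^2,\qquad
\sd(z\cdot\bm\sigma)\lesssim\gamma\eta|z{\sf\Lambda}| .
\label{lin}
\end{equation}
The first and third bounds are applications of \eqref{La}. At zero field the
second follows from the first, since $\av{\mu_j}=0$ by spin-flip symmetry.

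Conditioning on the previous state gives ${\sf C}={\sf\Lambda}+\Cov(\bmu)$,
and ${\sf\Lambda}^{-1}\Cov(\bmu){\sf\Lambda}^{-1}=O(\gamma^2)$ by \eqref{lin}.
Hence $\sf C$ is invertible, and
\begin{equation}
\|{\sf\Lambda C}^{-1}\|\le2,\qquad\|{\sf C}^{\rm off}\|\lesssim\gamma^2,
\label{C}
\end{equation}
where ``off'' means that the diagonal is set to zero.

We can now compare $\beta$ with the mean slope $b=\av{\partial\mu_i}$. Write
$\partial_k\mu_i=w_k\sigma_i+e_k$. By \eqref{M} and \eqref{lin},
$\av{e_k^2}^{1/2}\lesssim\eta a_iw_k^2$. The function $R=\mu_i-b\cdot\bs$ has
$\partial_kR=w_k(\sigma_i-a_i)+e_k-\av{e_k}$, so
\begin{equation}
\av{\partial R}=0,\qquad
\av{|\partial R|^2}^{1/2}\lesssim\gamma^2\eta a_i .
\label{R}
\end{equation}
Given the previous state, the covariance of $R$ and $s_k$ is
$\sigma_kP\partial_kR$, by the formula for $f_{\{k\}}$. Therefore
\begin{equation}
(D_i-b{\sf C})_k=\Cov(R,s_k)
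=\Cov(PR,\mu_k)+w_k\Cov(P\sigma_i,\sigma_k)+\Cov(Pe_k,\sigma_k).
\label{split}
\end{equation}
Divide by $a_k$ and take the Euclidean norm over $k$. By \eqref{lin} and
Cauchy-Schwarz, followed by \eqref{Lc} for the first term and \eqref{Lb} for the
others, the three terms contribute at most constants times
\[
\gamma\,\sd(PR)\lesssim\gamma^5\eta a_i,\qquad
\gamma\eta\max_k|w_k|\,\sd(P\sigma_i)\lesssim\gamma^3\eta^2\sqrt\zeta\,a_i,\qquad
\gamma\eta\Big(\sum_k\Var Pe_k\Big)^{1/2}\lesssim\gamma^2\eta^2\zeta a_i .
\]
Each is $O(a_i\rho)$, where $\rho=\gamma^5\eta+\eta^3\zeta$; for the middle one,
use the inequality between arithmetic and geometric means. With \eqref{C} this
gives
\begin{equation}
\beta=b+O(a_i\rho)=a_iw+\av e+O(a_i\rho).
\label{beta}
\end{equation}

It remains to insert $a_i$ from \eqref{total}. Since $\beta$ is the minimizer,
the last term there is at most $\Var R\lesssim\gamma^4\eta^2a_i^2$. Put
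$u=J_i^{\rm nMF}=\beta/(1-m_i^2)$ and separate the diagonal and off-diagonal
parts of $\sf C$. Using $a_i\le1-m_i^2$, we get
\begin{equation}
u=(1-y-x)\,w+\frac{\av e}{1-m_i^2}+O(\rho),\qquad
y=\Phi_i(u),\quad x=(1-m_i^2)\,u{\sf C}^{\rm off}u^T .
\label{u}
\end{equation}
By \eqref{beta}, $|u|\lesssim\gamma$, so $y=O(\gamma^2)$ and $x=O(\gamma^4)$.
The cubic in \eqref{rules} thus has the root $F_i=y+2y^2+O(y^3)$, and dividing
\eqref{u} by $1-F_i$ yields
\begin{equation}
J_i^{\rm TAP}=(1+2y^2-x)\,w+\frac{\av e}{(1-m_i^2)(1-F_i)}+O(\rho).
\label{tap}
\end{equation}
As $|\av e|\lesssim\eta a_i\zeta$, this proves \eqref{mainTAP}. Moreover,
\eqref{u} gives
\begin{equation}
u=w+O(\gamma^3+\eta\zeta),\qquad y=\Phi_i(w)+O(\gamma^4+\gamma\eta\zeta),
\label{rough}
\end{equation}
and substituting the second relation back into \eqref{u} proves \eqref{mainMF}.

{\bf Performance at zero field.}---
The errors \eqref{errors} come from evaluating $y$, $\av e$ and $x$ in
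\eqref{u} and \eqref{tap}. Now $m_j=0$, $\eta=\gamma$ and
${\sf C}={\sf I}+O(\gamma^2)$. By \eqref{rough}, $y=|w|^2+O(\gamma^4)$ and
$\av{s_k\mu_i}=(u{\sf C})_k=w_k+O(\gamma^3)$. By \eqref{lin},
$\av{\mu_j^4}=\av{\mu_j^2}^2+\Var\sigma_j\lesssim\gamma^4$. Averaging
$e_k=(1-\mu_i^2)(M_{ik}-w_k)$ with the help of \eqref{M} therefore gives
\[
\av{e_k}=2w_k^3-\tfrac43w_k^3+O(\gamma^3w_k^2)
=\tfrac23w_k^3+O(\gamma^3w_k^2).
\]
Next, $\partial_k(\bmu-{\sf J}\bs)_j=-\mu_j^2J_{jk}+O(J_{jk}^2)$, so \eqref{La}
gives $\sd[z\cdot(\bmu-{\sf J}\bs)]\lesssim\gamma^2|z|$. It follows that
$\Cov(\bmu)={\sf JJ}^T+O(\gamma^3)$, and so $x=q+O(\gamma^5)$ with
$q=w({\sf JJ}^T)^{\rm off}w^T$. Writing $w^3$ for the vector with entries
$w_k^3$, we have, for each $\sf J$ with $\gamma\le\gamma_0$,
\begin{subequations}\label{bias}
\begin{align}
J_i^{\rm nMF}-w&=-|w|^2w+\tfrac23w^3+O(\gamma^5),\label{biasMF}\\
J_i^{\rm TAP}-w&=(2|w|^4-q)\,w+\tfrac23w^3+O(\gamma^6+\gamma^3\zeta).
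\label{biasTAP}
\end{align}
\end{subequations}

Only now do we use the randomness of the couplings. By \eqref{tail},
$\E\gamma^p=O(g^p)$ for each fixed $p$. The explicit terms in \eqref{biasMF}
have mean square norm $g^6[1+2/N-4/(3N^2)]$, and the remainder has root mean
square $O(g^5)$. On the event $\gamma>\gamma_0$ the explicit terms are
$O(\gamma^3)=O(\gamma^6)$, so the cutoff changes their root mean square by
$O(g^6)$. Dividing the mean square by $N$ proves \eqref{errMF}.

For TAP, the quantities $\zeta/g^2$, $|w|^2/g^2-1$ and $q/g^4$ are all
$O(N^{-1/2})$ in $L^4$. For the first two, this follows directly from the
independence and moments of the $w_k$. In
$q=\sum_{k\ne l}w_kw_l({\sf JJ}^T)_{kl}$, the terms with $k=i$ or $l=i$ sum to
$O(|J_{ii}|\gamma^3)$. The others form $w{\sf G}w^T$, where $\sf G$ is
symmetric, traceless, independent of $w$, and of norm at most $2\gamma^2$. Given
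$\sf G$, diagonalization makes this a sum of $N$ independent centered terms,
with $L^4$ norm $O(\|{\sf G}\|g^2/\sqrt N)$, as required.

By H\"older's inequality, \eqref{biasTAP} is thus $T=2g^4w+\frac23w^3$ plus a
remainder of root mean square $O(g^6+g^5/\sqrt N)$. The cutoff again costs
$O(g^6)$, since $1_{\gamma>\gamma_0}|T|\lesssim\gamma^3|T|$. Finally,
\[
\E|T|^2=4g^{10}+\frac{8g^8}{N}+\frac{20g^6}{3N^2},\qquad
g^6+\frac{g^5}{\sqrt N}\le g\,(\E|T|^2)^{1/2},
\]
which proves \eqref{errTAP}. The first and last terms of \eqref{errTAP} are
those of \cite{RH}, and they dominate for $Ng^2\gg1$ and $Ng^2\ll1$,
respectively. The middle term, which does not appear there, is the cross term
between the two parts of $T$. It matters when $Ng^2$ is of order one.

{\bf Non-stationary case.}---
The proof of the lemma applies at every time, whatever the fields. To prove
(iii), repeat the derivation of \eqref{main} with $\eta=1$ and the following
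time labels. The quantities $\mu_i$, $\sigma_i$, $a_i$, $e$ and $R$, which
describe the row being inferred, belong to the step $t\to t+1$. The operator
$P$ and the $\mu_k$, $\sigma_k$, $a_k$ in \eqref{C} and \eqref{split} belong to
the step $t-1\to t$. The bounds \eqref{lin} hold for each step separately, and
the argument never equates the two steps.

The time-averaged rules of \cite{RH} follow. Let $\av{\cdots}_t$ be an average
over a finite set of times $t\ge1$, and put
\[
{\sf B}(z)=\big\langle[1-m_i^2(t+1)]\,[1-\Phi_i(z;t)]\,{\sf C}(t)\big\rangle_t,
\qquad\lambda=\|{\sf B}(0)^{-1}\|,
\]
where $\Phi_i(z;t)$ carries the time labels of (iii). The nMF rule solves
$\av{D_i}_t=z{\sf B}(0)$ for $z$, and the TAP rule solves
$\av{D_i}_t=z{\sf B}(z)$. Since $\|{\sf C}(t)\|\le2$, we have $\lambda\ge1/2$,
and \eqref{mainMF} at each time gives
\begin{equation}
\av{D_i}_t=w{\sf B}(w)+O(\gamma^5+\zeta).
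\label{avg}
\end{equation}
The nMF error is therefore $O(\lambda(\gamma^3+\zeta))$.

For TAP, the map $z\mapsto z+[\av{D_i}_t-z{\sf B}(z)]{\sf B}(0)^{-1}$ has
Lipschitz constant $O(\lambda\gamma^2)$ on $|z|\le2\gamma$, and it moves $w$ by
$O(\lambda(\gamma^5+\zeta))$. Suppose that $\lambda\gamma$ is also below a small
absolute constant. The map is then a contraction of the ball $|z-w|\le\gamma$
into itself. Hence the TAP equation has exactly one solution with
$|z|\le2\gamma$, and its error is $O(\lambda(\gamma^5+\zeta))$.

The same hypothesis covers the shortcut of \cite{RH}, which divides the nMF
estimate by $1-F_i$, with $F_i$ the root of the time-averaged cubic. Let
$\bar\Phi=\av{\Phi_i(w;t)}_t$ and $\omega=\max_t|\Phi_i(w;t)-\bar\Phi|$. Then
${\sf B}(w)=(1-\bar\Phi){\sf B}(0)+O(\omega)$, while the nMF error bound gives
$F_i=\bar\Phi+O(\lambda(\gamma^4+\gamma\zeta))$. By \eqref{avg}, the shortcut
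has error $O(\lambda(\gamma^5+\zeta+\gamma\omega))$.

{\bf Discussion.}---
We have proved the nMF and TAP inversion formulas at weak coupling by treating
them as a regression. The nMF rule divides the regression coefficients by the
total variance $1-m_i^2$ of the spin, whereas the correct divisor is its mean
conditional variance $a_i$. The TAP factor removes the leading part of the
difference.

Equation \eqref{total} suggests dividing instead by the residual variance
$1-m_i^2-D_i{\sf C}^{-1}D_i^T$, a normalization familiar from discriminant
analysis \cite{Haggstrom}. This needs no cubic equation. By \eqref{beta}, its
error at zero field is $\frac23w^3+O(\gamma^6+\gamma^3\zeta)$, so the bias
responsible for the term $4g^{10}/N$ is absent.

Deducing a variance inequality from a gradient contraction, as in the lemma, is
a standard strategy for Markov processes \cite{BGL,Ollivier}. An inequality of
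this kind has been used to bound covariances in asymmetric Langevin dynamics
\cite{AH}. Our use of it confines us to weak coupling, the regime of the
expansions in \cite{RH}, and we have not computed $\gamma_0$. We make no claim
about the strong-coupling formula of \cite{MS}, the recovery of the external
fields, or the sampling error from finite data.

\end{document}
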